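# Who Pays for Exploration? The Regret Region of Multi-task Linear-Quadratic Adaptive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** When linear systems share an unknown dynamics basis, the probing done by one agent informs the others, but its cost falls on that agent alone. Existing guarantees give every agent the same regret bound. We ask which *vectors* of individual regrets are achievable, and determine this set around every diverse fleet with invertible state matrices and Gaussian noise. Up to factors polylogarithmic in the horizon $T$ and the number of agents $H$, it is described by explicit linear matrix inequalities. For a fixed fleet, regrets $\tilde O(T^{\beta_h})$ are jointly achievable exactly when $\min_S\beta+\max_S\beta\ge1$ for every set $S$ of agents whose dynamics can be perturbed together unnoticed under optimal feedback. A member of such a set can therefore beat the exponent $1/2$ only if another member does worse than it would alone. When the task weights are easy to identify, one algorithm reaches the boundary of the region for any prescribed priorities, without an initial estimate of the basis.

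## I. Introduction

Robots that operate as a fleet can pool their experience. Lee, Toso, Zhang, Anderson and Matni [1] formalized this for $H$ linear systems whose dynamics lie in a common unknown subspace of dimension $d_\theta$, each with its own quadratic cost. They bound the regret of each agent by $\tilde O(\sqrt{T/H})$ when the task weights are easy to identify, and by $\tilde O(\sqrt{d_{\mathsf U}d_\theta T}+T^{3/4}/H^{1/5})$ otherwise. In their algorithm all agents probe equally hard.

Equal sharing is one choice among many. A test vehicle tolerates more probing than a vehicle carrying passengers, and an operator may want to move regret from the second to the first. This raises two questions:

- Which vectors of individual regrets can a fleet achieve?
- Can it reach the best vector for given priorities without knowing whose probing is useful to whom?

### A. Related Work

**Multi-task learning.** The method of [1] combines the representation update of [2] with the misspecified certainty equivalence analysis of [3]. It needs an accurate initial basis, and [1] gives no multi-task lower bound. Our estimator adapts an idea of Duchi et al. [4], who remove noise-induced bias in subspace recovery by multiplying two samples from the same user.

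**Regret in adaptive control.** One unknown system has minimax regret of order $\sqrt T$ [5], and prior knowledge can make it logarithmic [3, 6]. The obstruction is a model change that optimal feedback does not reveal. Polderman [7] identified it, and [5, 8] turned it into lower bounds. Liu [9] recently characterized logarithmic versus square-root local minimax regret for affine model families. Vignola et al. [10] gave a polylogarithmic bound under Liu's condition without a nominal model. These results concern a single regret. If a fleet is viewed as one large system, that regret is the sum over agents, and the constants depend on $H$. We use the same obstruction, but for $H$ regrets of different orders and a model class that is not affine.

**Sharing the burden of exploration.** In finite-armed bandits, an agent can obtain constant regret by observing another who runs a standard algorithm [11]. Fair divisions of regret [12] and regret regions in matching markets [13] have also been studied. We know of no corresponding result in adaptive control.

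### B. Contribution

- **The regret region.** Individual regrets $b_1,\dots,b_H$ are achievable, up to logarithms, exactly when they satisfy inequality (2) below (Theorem 1). The constants do not depend on $H$, and $H$ may exceed $T$.
- **Its shape.** Every set $S$ of agents that admits an unnoticed perturbation must have $\sum_{h\in S}b_h^2\gtrsim T$. These sets also determine all achievable exponents (Corollary 1).
- **Adaptation.** Suppose all but a bounded number of agents are easily identifiable. Then one algorithm matches, up to logarithms, any policy tailored to a neighborhood of the true fleet (Theorem 2). The rate $\sqrt{T/H}$ of [1] is one point of the region (Corollary 2).

The main difficulty is that agents learn at very different precisions, while the low-rank constraint couples their errors nonlinearly. We show that inequality (2) itself controls the sum of the fourth powers of these errors, which is enough to absorb the nonlinearity.

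**Notation.** Unmarked norms are Euclidean or Frobenius. Let $\mathbb M=\mathbb R^{d_{\mathsf X}\times(d_{\mathsf X}+d_{\mathsf U})}$. For $M=[M_A\ M_B]\in\mathbb M$ and a gain $K$, write $M\langle K\rangle=M_A+M_BK$. For $\Delta\in\mathbb M^H$, let $\|\Delta\|_q=(\sum_h\|\Delta_h\|^q)^{1/q}$. For subspaces of equal dimension, $d(V,V')$ is the operator norm of the difference of their orthogonal projections. It equals the largest distance from a unit vector of $V$ to $V'$.

## II. Problem Formulation

### A. System and Data Assumptions

Agent $h\in[H]$ has dynamics $\Theta_h=[A_h\ B_h]$ and evolves as
$$x^{(h)}_{t+1}=A_hx^{(h)}_t+B_hu^{(h)}_t+w^{(h)}_t,\qquad x^{(h)}_1=0,$$
with noise $w_t^{(h)}\sim\mathcal N(0,I)$ independent over $t$ and $h$. The fleet $\Theta=(\Theta_h)_h$ belongs to the set $\mathcal F$ of tuples whose span has dimension at most $d_\theta$.

The stage cost is $x^\top Qx+\|u\|^2$ with $Q\succeq I$. For stabilizable $M$, let $P(M)$ be the Riccati solution and $K(M)$ the optimal gain, with the convention $u=Kx$.

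Fix a nominal fleet $\Theta_h^\star=\Phi_\star\theta_h$, where $\Phi_\star:\mathbb R^{d_\theta}\to\mathbb M$ is a linear isometry with range $V_\star$. Put $K_h^\star=K(\Theta_h^\star)$.

**Assumption 1.** Each agent is given a gain $K_h^0$ that stabilizes $\Theta^\star_h$. The matrices $\Theta_h^\star$ and $(A_h^\star)^{-1}$, and the Lyapunov cost matrix of $K_h^0$, have norm at most $\kappa$.

**Assumption 2.** The weights are diverse: $\frac1H\sum_h\theta_h\theta_h^\top\succeq\nu I$ with $\nu>0$.

These two assumptions hold throughout. The next is used only where stated.

**Assumption 3.** All but at most $H_0$ agents satisfy $\|M\langle K_h^\star\rangle\|\ge\alpha\|M\|$ for every $M\in V_\star$, where $\alpha>0$.

The easily identifiable setting of [1] has $H_0=0$. Every fleet satisfies Assumption 3 with $H_0=H$.

Constants, such as $c$ and $C$, depend only on $d_{\mathsf X},d_{\mathsf U},Q,\kappa,\nu$, and on $\alpha,H_0$ when Assumption 3 is used. We take $T$ larger than such a constant.

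### B. Control Objective

The regret $\mathcal R_T^{(h)}$ is the cost of agent $h$ over $T$ steps minus $T\operatorname{tr}P(\Theta_h)$. A policy may be randomized and may use the past data of all agents. It **attains** a vector $b$ if
$$\mathbb E_\Theta\mathcal R_T^{(h)}\le b_h\quad\text{for all }h\text{ and all }\Theta\in\mathcal U_T,\qquad \mathcal U_T=\{\Theta\in\mathcal F:\|\Theta-\Theta^\star\|_4\le T^{-1/4}\}.$$
For one system this is the local scale used in [9]. A **budget** is a vector $b\in[1,T]^H$.

The tangent space of $\mathcal F$ at $\Theta^\star$ is
$$\mathcal T=\{(\Psi\theta_h+M_h)_h:\ \Psi:\mathbb R^{d_\theta}\to V_\star^\perp\text{ linear},\ M_h\in V_\star\}.$$
Define
$$\mathcal I_b(\Delta)=\sum_{j=1}^H\Big(T\|\Delta_j\langle K_j^\star\rangle\|^2+b_j\|\Delta_j\|^2\Big).\tag{1}$$
The first term measures the information about a perturbation $\Delta$ that optimal feedback provides for free. The second measures what agent $j$ can buy with regret $b_j$.

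**Definition 1.** For $\gamma\ge1$, a vector $b$ is **$\gamma$-feasible** if
$$T\|\Delta_h\|^2\le\gamma\,b_h\,\mathcal I_b(\Delta)\qquad\text{for all }h\text{ and all }\Delta\in\mathcal T.\tag{2}$$

In words, a perturbation that the fleet cannot detect must not cost any agent more than its budget. Let $\pi_h:\mathcal T\to\mathbb M$ be the map $\Delta\mapsto\Delta_h$. By Schur complements, (2) is the system of linear matrix inequalities
$$\begin{bmatrix}\mathcal I_b&\sqrt T\,\pi_h^\top\\ \sqrt T\,\pi_h&\gamma b_hI\end{bmatrix}\succeq0,\qquad h\in[H].$$

### C. Algorithm Description

The algorithm receives priorities $p\in[1,T]^H$, where $p_h$ is the relative regret allowed to agent $h$. It searches for the smallest workable multiple of $p$. The doubling epochs and the abort rule follow [1, 6].

Let $\ell=\lceil c_0\log(HT)\rceil$ for a sufficiently large constant $c_0$. Let $\mathcal V$ be a $(HT)^{-1}$-net of the $d_\theta$-dimensional subspaces of $\mathbb M$, with $|\mathcal V|\le(HT)^C$.

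**Algorithm 1.** Set $\tau=\lambda=\ell^{10}$ and $\hat K_h=K_h^0$. Repeat the following epoch until time $T$.

1. *Collect data.* Let $\sigma_h^2=\min(1,\lambda p_h/\tau)$. For $2\tau$ steps agent $h$ plays $u_t=\hat K_hx_t+\sigma_hg_t$, with its own independent $g_t\sim\mathcal N(0,I)$.

2. *Regress locally.* On each half of the epoch, agent $h$ regresses $x_{t+1}$ on $(x_t,g_t)$ by least squares. Let $Y_h,Y_h'$ be the two coefficient matrices multiplied by $\sqrt\tau$. Both estimate $W_h\Theta_h$, where $W_h$ is the invertible linear map
$$W_hM=\sqrt\tau\,\big[M\langle\hat K_h\rangle\ \ \sigma_hM_B\big].$$

3. *Pool.* Let $\Pi_h^V$ be the orthogonal projection onto $(W_hV)^\perp$. Compute
$$\hat F(V)=\sum_h\langle Y_h,\Pi_h^VY_h'\rangle,\qquad \hat{\mathcal V}=\Big\{V\in\mathcal V:\hat F(V)\le\min_{\mathcal V}\hat F+\ell^7(1+H/\tau)\Big\},$$
$$\mathcal C_h=\big\{M:\ M\in V\text{ for some }V\in\hat{\mathcal V},\ \|W_hM-Y_h\|\le\ell^2\big\}.$$

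4. *Test.* If every $\mathcal C_h$ is nonempty with diameter at most $\sigma_h/\sqrt\ell$, choose $\hat\Theta_h\in\mathcal C_h$, set $\hat K_h=K(\hat\Theta_h)$ and double $\tau$. Otherwise keep the gains and double $\lambda$.

*Abort rule.* If a state or gain ever has norm above $\ell^2$, or a gain is undefined, all agents play $K_h^0$ from then on.

Agents send only their two regression matrices, once per epoch. The search in step 3 is polynomial in $H$ and $T$, with an exponent that depends on the dimensions.

### D. Representation Error Guarantees

Let $\Theta\in\mathcal U_T$ be the true fleet. An epoch is **regular** if, at its start, no abort has occurred, all states have norm at most $\ell$, and each agent satisfies one of the following:

- $\hat K_h=K_h^0$ and $\sigma_h=1$;
- $\hat K_h=K(M)$ for some $M$ with $\|M-\Theta_h\|\le3\sigma_h/\sqrt\ell$.

An epoch is **funded** if, for some $\gamma$ and some $\gamma$-feasible budget $b$,
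$$\tau\sigma_h^2\ge\min(\tau,\gamma\ell^{10}b_h)\qquad\text{for all }h.$$

**Proposition 1.** Let Assumption 3 hold. Condition on the past at the start of a regular epoch that ends by time $T$. With probability at least $1-T^{-6}$, for all $h$:

(a) $\mathcal C_h$ contains a point within $\sigma_h/\sqrt\ell$ of $\Theta_h$;

(b) if the epoch is funded, all of $\mathcal C_h$ lies within $C\sigma_h/\ell$ of $\Theta_h$.

Thus a passed test certifies that each agent's error is smaller than its own probing amplitude, and a funded epoch passes the test.

## III. Regret Analysis

### A. Without Identifiability Assumptions

**Theorem 1 (regret region).** Let $b\in[1,T]^H$.

(a) If some policy attains $b$, even one that knows $\Theta^\star$, then $b$ is $C$-feasible.

(b) If $b$ is $\gamma$-feasible, then a policy that knows $\Theta^\star$ attains $C\gamma\log^{13}(HT)\,b$.

The shape of the region is governed by the following sets. Call $\Delta\in\mathcal T$ **invisible** if $\Delta_h\langle K_h^\star\rangle=0$ for every $h$. A **blind set** is the support $\{h:\Delta_h\ne0\}$ of a nonzero invisible $\Delta$.

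**Corollary 1.**

(a) If a budget $b$ is attained, then $\sum_{h\in S}b_h^2\ge cT$ for every blind set $S$.

(b) Fix $\Theta^\star$ and $\beta\in[0,1)^H$, and let $T\to\infty$. Regrets $\tilde O(T^{\beta_h})$ can be attained simultaneously if and only if
$$\min_{h\in S}\beta_h+\max_{h\in S}\beta_h\ge1\qquad\text{for every blind set }S.\tag{3}$$
In that case Algorithm 1 attains them with $p_h=T^{\beta_h}$.

An agent learning alone has exponent $1/2$. Among the achievable exponent vectors that leave nobody worse off than this, there is a least one: $1/2$ on the union of the blind sets and $0$ elsewhere. To lower a member of a blind set to $1/2-s$, another member must rise to at least $1/2+s$. This differs from the bandit setting of [11], where free riding costs the observed agent nothing.

### B. Easily Identifiable

Under Assumption 3, knowledge of $\Theta^\star$ is unnecessary.

**Theorem 2 (adaptation).** Let Assumption 3 hold and run Algorithm 1 with priorities $p$. Let $a\ge1$ and $b_h=\min(ap_h,T)$. If $b$ is $\gamma$-feasible, then
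$$\mathbb E_\Theta\mathcal R_T^{(h)}\le C\gamma\,b_h\log^{13}(HT)\qquad\text{for all }h\text{ and all }\Theta\in\mathcal U_T.$$
In particular, if any policy attains $b$, then Algorithm 1 attains $C\log^{13}(HT)\,b$.

The algorithm is not told $a$, $\gamma$ or $\Theta^\star$. The bound therefore holds at every fleet that satisfies the assumptions, with the best $a$ for that fleet.

When $H_0=0$, there is a sufficient condition that involves only the task weights.

**Corollary 2.** Let Assumption 3 hold with $H_0=0$. A budget satisfying
$$T\,\theta_h^\top\Big(\sum_jb_j\theta_j\theta_j^\top\Big)^{-1}\theta_h\le\gamma b_h\qquad\text{for all }h\tag{4}$$
with $\gamma\ge1$ is $C\gamma$-feasible. Conversely, every attained budget satisfies (4) with $\gamma=C$ in each of these cases:

(i) $d_\theta=d_{\mathsf X}^2$;

(ii) for some unit vector $f$, the row $f^\top K_h^\star$ is the same for all $h$.

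The equal budget $b_h=\max(1,\sqrt{T/H})$ satisfies (4) with $\gamma=C$. This recovers the rate of [1] without an initial basis, and shows that it is tight in cases (i) and (ii).

More generally, suppose a group of $k$ agents satisfies Assumption 2 on its own, and each member accepts a budget $v\ge\sqrt{T/k}$. Then everyone else can have regret $\tilde O(1+T/(kv))$.

## IV. Examples

**Scalar fleets.** Let $d_{\mathsf X}=d_{\mathsf U}=d_\theta=1$. Then $\kappa^{-1}\le|\theta_h|\le\kappa$, and the optimal closed-loop coefficients are bounded away from zero (see the proof of Lemma 1(b)). So $H_0=0$, and Corollary 2(i) gives the region
$$\Big(\min_hb_h\Big)\Big(\sum_hb_h\Big)\gtrsim T.$$
For $2\le H\le T$, the following allocations are achievable up to logarithms. In each row, the last budget is the smallest possible given the middle one.

| Who pays | Regret of each payer | Regret of the others |
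|---|---|---|
| Half of the fleet | $\sqrt{T/H}$ | $\sqrt{T/H}$ |
| Half of the fleet | $\sqrt T$ | $1+\sqrt T/H$ |
| Half of the fleet | $T/H$ | $1$ |
| One agent | $v\in[\sqrt{TH},T]$ | $T/v$ |

**Fleets with several types.** Let $Q=I$, $A_h^\star=\operatorname{diag}(1/2,a_h)$ and $B_h^\star=(1,0)^\top$. The type $a_h\in[1/4,3/4]$ takes at least two values, so $d_\theta=2$.

All optimal gains equal the same row $(k,0)$ with $1/2+k\neq0$. Hence $H_0=0$ and case (ii) applies. An invisible $\Delta_h$ is an affine function of $a_h$, so the blind sets are the whole fleet and the complement of each type. By (3), an agent can have exponent $\beta<1/2$ exactly when the agents with exponent at least $1-\beta$ include its own type or two different types.

## V. Conclusion

We determined the achievable vectors of individual regrets for a fleet with a shared dynamics basis, up to logarithms and uniformly in the fleet size. The analysis needs Gaussian noise, invertible state matrices and diverse weights. It does not track the dependence on dimension or optimize the logarithmic factor. Two questions remain: whether the search over subspaces can be made efficient in the dimension, and whether the constant in Theorem 2 must depend on $H_0$.

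## Appendix A. Outline of the Proofs

Appendix B collects facts about a single regulator and about the curvature of $\mathcal F$. It then proves the central estimate, Lemma 3, which turns a bound on the fleet's total weighted error into a bound for each agent. Appendix C shows that the estimates in an epoch are accurate with high probability. Appendix D sums the regret over epochs and proves the lower bound and the corollaries.

In the proofs, $c$ and $C$ do not depend on $c_0$. We choose $c_0$ last, so $\ell$ exceeds any given constant.

## Appendix B. Technical Preliminaries

**Lemma 1.** There are constants $\epsilon_0>0$ and $\rho<1$ such that the following hold whenever $M,M'$ lie within $\epsilon_0$ of some $\Theta_h^\star$. Write $K=K(M)$ and $P=P(M)$.

(a) $\|P\|,\|K\|,\|K_h^0\|\le C$ and $\|K-K(M')\|\le C\|M-M'\|$. The $t$-th powers of $M\langle K_h^0\rangle$ and $M\langle K(M')\rangle$ have norm at most $C\rho^t$.

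(b) $\|M-\Theta_h^\star\|\le C\|K-K_h^\star\|+C\|(M-\Theta_h^\star)\langle K_h^\star\rangle\|$.

(c) Any policy applied to $M$ satisfies $\mathbb E\mathcal R_T\le C\sum_{t\le T}\mathbb E\|u_t-Kx_t\|^2$. If $\mathbb E\mathcal R_T\le b_h\in[1,T]$, then
$$\sum_{t\le T}\mathbb E\|x_t\|^2\le CT,\qquad\sum_{t\le T/2}\mathbb E\|u_t-Kx_t\|^2\le Cb_h.$$

*Proof.* (a) The pairs $(\Theta_h^\star,K_h^0)$ allowed by Assumption 1 form a compact set. Indeed, the cost matrix bounds the gain, and a positive semidefinite solution of the limiting Lyapunov equation certifies stability. The maps $P(\cdot)$ and $K(\cdot)$ are smooth on the open set of stabilizable systems, by the implicit function theorem. The claims follow by compactness.

(b) This is a quantitative form of the observation in [7]. Write $M=[A\ B]$ and $L=A+BK$. Optimality gives $K=-B^\top PL$, so $A=(I+BB^\top P)L$ and $\|L^{-1}\|\le C$. Therefore
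$$P=\sum_{t\ge0}(L^t)^\top(Q+K^\top K)L^t,\qquad B^\top=-KL^{-1}P^{-1},\qquad A=L-BK.$$
Let $L^\star=\Theta_h^\star\langle K_h^\star\rangle$. With (a) and $P\succeq I$, these formulas give $\|M-\Theta_h^\star\|\le C(\|K-K_h^\star\|+\|L-L^\star\|)$. Finally, $L-L^\star=(M-\Theta_h^\star)\langle K_h^\star\rangle+B(K-K_h^\star)$.

(c) Completing the square gives, for $s\le T$,
$$\mathbb E\mathcal R_s+\mathbb E\,x_{s+1}^\top Px_{s+1}=\sum_{t\le s}\mathbb E\,(u_t-Kx_t)^\top(I+B^\top PB)(u_t-Kx_t).$$
Taking $s=T$ proves the first claim. The second follows from $Q\succeq I$.

For the third, let $P_j$ be the Riccati iterates with $P_0=0$. If $P_j\succeq(1-\delta)P$ with $\delta\in[0,1]$, the Bellman recursion gives $P_{j+1}\succeq\delta Q+(1-\delta)P$. Hence $P-P_j\preceq(1-1/\|P\|_{\rm op})^jP$, as in [14].

Take $s=\lfloor T/2\rfloor$ and $k=T-s$. By dynamic programming, the last $k$ steps cost at least $\mathbb E\,x_{s+1}^\top P_kx_{s+1}+\sum_{j<k}\operatorname{tr}P_j$ in expectation. Thus
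$$\sum_{t\le s}\mathbb E\|u_t-Kx_t\|^2\le b_h+\mathbb E\,x_{s+1}^\top(P-P_k)x_{s+1}+\sum_{j<k}\operatorname{tr}(P-P_j)\le b_h+C.\qquad\blacksquare$$

Write $\Delta^\perp$ for the component of $\Delta\in\mathbb M^H$ orthogonal to $\mathcal T$.

**Lemma 2.** Let $\Theta\in\mathcal U_T$, with span $V_\Theta$.

(a) If $\Theta+\Delta\in\mathcal F$, then $\|\Delta^\perp\|_2\le6\nu^{-1/2}(T^{-1/4}+\|\Delta\|_4)\|\Delta\|_4$.

(b) If $\Delta\in\mathcal T$ and $\|\Delta\|_4^2\le\nu/4$, there is $\zeta$ with $\Theta^\star+\Delta+\zeta\in\mathcal F$ and $\|\zeta\|_2\le2\nu^{-1/2}\|\Delta\|_4^2$.

(c) $V_\Theta$ has dimension $d_\theta$, and every subspace $V$ of that dimension satisfies
$$\sum_h\operatorname{dist}(\Theta_h,V)^2\ge\tfrac14\nu H\,d(V,V_\Theta)^2.$$
In particular, $d(V_\star,V_\Theta)^2\le C(HT)^{-1/2}$.

*Proof.* Regard a fleet as a matrix with one column per agent, and put $s=\sqrt{\nu H}$. In singular vector bases, $\Theta^\star=\operatorname{diag}(D,0)$ with $\sigma_{\min}(D)\ge s$, and $\mathcal T=\{E:E_{22}=0\}$. For $\|E\|_2\le s/2$, we have $\Theta^\star+E\in\mathcal F$ exactly when
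$$E_{22}=\phi(E):=E_{21}(D+E_{11})^{-1}E_{12}.$$
Here $\|\phi(E)\|\le2\|E\|_2^2/s$. Since $\|E\|_2\le H^{1/4}\|E\|_4$, this proves (b).

For (a), let $\varrho=\max(\|\Theta-\Theta^\star\|_2,\|\Theta+\Delta-\Theta^\star\|_2)$. If $\varrho\le s/2$, the derivative of $\phi$ on the ball of radius $\varrho$ has norm at most $4\varrho/s+4\varrho^2/s^2\le6\varrho/s$. So $\|\Delta^\perp\|_2\le6\varrho\|\Delta\|_2/s$. If $\varrho>s/2$, this inequality is trivial. Converting to $\|\cdot\|_4$ gives (a).

For (c), the $d_\theta$-th singular value of $\Theta$ is at least $s-(H/T)^{1/4}\ge s/2$. This gives the first two claims. The last follows from $\sum_h\operatorname{dist}(\Theta_h,V_\star)^2\le\sqrt{H/T}$. $\blacksquare$

For the rest of this appendix and the next, fix a true fleet $\Theta\in\mathcal U_T$ and a regular epoch. Unless stated otherwise, the epoch ends by time $T$. Put $e_h=\tau\sigma_h^2$, so that $\ell^{10}\le e_h\le\tau$.

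Regularity and Lemma 1(a) give $\|\hat K_h\|\le C$ and $\|\hat K_h-K(\Theta_h)\|\le C\sigma_h$. Hence, for all $M$,
$$c\Big(\tau\|M\langle K(\Theta_h)\rangle\|^2+e_h\|M\|^2\Big)\le\|W_hM\|^2\le C\tau\|M\|^2.\tag{5}$$

**Lemma 3.** Let the epoch be funded. Suppose that $\Delta\in\mathcal T$ or $\Theta+\Delta\in\mathcal F$, and that $\sum_j\|W_j\Delta_j\|^2\le\ell^8$. Then $\|\Delta_h\|\le C\sigma_h/\ell$ for every $h$.

*Proof.* Let $b,\gamma$ be as in the definition of a funded epoch, and put $y=\sqrt\tau\|\Delta\|_4^2$. By (5),
$$\sum_j\Big(\tau\|\Delta_j\langle K(\Theta_j)\rangle\|^2+e_j\|\Delta_j\|^2\Big)\le C\ell^8.\tag{6}$$
By Cauchy–Schwarz and $\tau\le T$,
$$\tau\sum_j\|K(\Theta_j)-K_j^\star\|^2\|\Delta_j\|^2\le C\tau\|\Theta-\Theta^\star\|_4^2\|\Delta\|_4^2\le Cy.$$
Also $\tau b_j/T\le\min(\tau,b_j)\le e_j$. Together these give $(\tau/T)\mathcal I_b(\Delta)\le C(\ell^8+y)$.

Next, $\tau\|\Delta^\perp\|_2^2\le C(y+y^2)$, either trivially or by Lemma 2(a). Moreover $\mathcal I_b(\Delta^\perp)\le CT\|\Delta^\perp\|_2^2$. Apply (2) to $\Delta-\Delta^\perp$, and use $y\le1+y^2$ and $\gamma b_h\ge1$. This yields
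$$\tau\|\Delta_h\|^2\le C\gamma b_h(\ell^8+y^2).$$
If $\sigma_h<1$, funding gives $\gamma b_h\le e_h\ell^{-10}$, so
$$\tau\|\Delta_h\|^2\le Ce_h\ell^{-10}(\ell^8+y^2).\tag{7}$$
If $\sigma_h=1$, then (7) follows directly from (6), because $e_h=\tau\ge\ell^{10}$.

Multiply (7) by $\|\Delta_h\|^2$, sum over $h$, and use (6):
$$y^2\le C\ell^{-2}(\ell^8+y^2).$$
For large $\ell$ this forces $y^2\le\ell^8$. Substituting in (7) completes the proof. $\blacksquare$

## Appendix C. High Probability Bounds on the Success Event

We condition on the past and analyze the epoch with the abort rule switched off. On the event of Lemma 4 the state threshold is not reached, so this trajectory is the actual one.

We use Gaussian hypercontractivity [15, Ch. 5]: a polynomial $X$ of degree at most $k$ in independent standard Gaussians satisfies $\|X\|_{L^q}\le(q-1)^{k/2}\|X\|_{L^2}$ for $q\ge2$. With $q=\ell$, Markov's inequality gives
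$$\mathbb P\big(|X|>3\ell^{k/2}\|X\|_{L^2}\big)\le\exp(-\ell).\tag{8}$$
In one epoch we apply (8) at most $(HT)^C$ times. For large $c_0$, the total failure probability is therefore at most $T^{-6}$. "With high probability" refers to this single event.

### 1. Auxiliary Lemmas

Let $\varepsilon_h=Y_h-W_h\Theta_h$ and $\varepsilon_h'=Y_h'-W_h\Theta_h$.

**Lemma 4.** There are random matrices $\xi_h,\xi_h'$, of degree at most two in the Gaussian variables of agent $h$, with $\mathbb E\xi_h=0$, $\mathbb E[\xi_h'\mid\xi_h]=0$ and second moments at most $C$. With high probability, for all $h$,
$$\|\xi_h\|,\|\varepsilon_h\|\le C\ell,\qquad\|\varepsilon_h-\xi_h\|\le C\ell^2/\sqrt\tau,$$
and likewise for the primed quantities. Moreover, $\|x_t\|,\|g_t\|\le C\ell$ throughout the epoch, even if it is cut off at time $T$. A completed epoch ends with states of norm at most $\ell$.

*Proof.* With high probability all $\|w_t\|,\|g_t\|\le C\sqrt\ell$. By Lemma 1(a), the state $t$ steps into the epoch then has norm at most $C\rho^t\ell+C\sqrt\ell$. This proves the claims about states.

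Let $z_t=(x_t,g_t)$, and let $\Sigma\succeq I$ be its stationary covariance. Summing over the first half of the epoch, define
$$\hat\Sigma=\frac1\tau\sum_tz_tz_t^\top,\qquad\xi_h=\frac1{\sqrt\tau}\sum_tw_tz_t^\top\Sigma^{-1}.$$
Define $\xi_h'$ in the same way on the second half. These are sums of martingale differences, which gives the claims about means and second moments.

Couple $z_t$ with a stationary process driven by the same noise. The difference has $L^4$ norm at most $C\rho^t\ell$, so it changes $\hat\Sigma$ by at most $C\ell^2/\tau\le C/\sqrt\tau$ in $L^2$. For the stationary process, Isserlis' formula and the geometric decay of covariances bound the variance of each entry of $\hat\Sigma$ by $C/\tau$. Thus $\mathbb E\|\hat\Sigma-\Sigma\|^2\le C/\tau$.

By (8), $\|\xi_h\|\le C\ell$ and $\|\hat\Sigma-\Sigma\|\le C\ell/\sqrt\tau\le1/2$. The remaining bounds follow from $\varepsilon_h-\xi_h=\xi_h(\Sigma-\hat\Sigma)\hat\Sigma^{-1}$. $\blacksquare$

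**Lemma 5.** Let the epoch be funded and let the event of Lemma 4 hold. Suppose $M\in V$, where $d(V,V_\Theta)^2\le C\ell^7/\tau$, and $\|W_hM-Y_h\|\le\ell^2$. Then $\|M-\Theta_h\|\le C\sigma_h/\ell$.

*Proof.* We have $\|W_h(M-\Theta_h)\|\le2\ell^2$, so $\|M\|\le C$ by (5). The orthogonal projection $M'$ of $M$ onto $V_\Theta$ therefore satisfies
$$\|M-M'\|^2\le C\ell^7/\tau\le C\sigma_h^2/\ell^3.$$
By (5), $\|W_h(M'-\Theta_h)\|^2\le C\ell^7\le\ell^8$. Replacing $\Theta_h$ by $M'$ keeps the fleet in $\mathcal F$, so Lemma 3 gives $\|M'-\Theta_h\|\le C\sigma_h/\ell$. $\blacksquare$

### 2. Proof of Proposition 1

For $V\in\mathcal V$, put
$$\mu_h=\Pi_h^VW_h\Theta_h,\qquad F(V)=\sum_h\|\mu_h\|^2,\qquad D_h=\Pi_h^V-\Pi_h^{V_\Theta}.$$
Since $\|\mu_h\|=\min_{M\in V}\|W_h(M-\Theta_h)\|$, inequality (5) and Lemma 2(c) give
$$F(V)\ge cH\,d(V,V_\Theta)^2.\tag{9}$$

*Step 1: the projections.* Consider an agent that satisfies the inequality in Assumption 3. Both $d(V_\star,V_\Theta)$ and $\|K(\Theta_h)-K_h^\star\|$ are at most $CT^{-1/4}$. So $\|M\langle K(\Theta_h)\rangle\|\ge\alpha\|M\|/2$ for $M\in V_\Theta$. For such $M$, (5) gives
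$$\operatorname{dist}(W_hM,W_hV)\le C\sqrt\tau\,d(V,V_\Theta)\|M\|\le C\,d(V,V_\Theta)\|W_hM\|.$$
Hence $\|D_h\|_{\rm op}\le C\,d(V,V_\Theta)$. The other agents have $\|D_h\|_{\rm op}\le1$. By (9),
$$\sum_h\|D_h\|_{\rm op}^2\le H_0+CF(V).\tag{10}$$

*Step 2: the loss.* Expanding the definition of $\hat F$ gives
$$\hat F(V)-\hat F(V_\Theta)-F(V)=\sum_h\Big(\langle\mu_h,\varepsilon_h+\varepsilon_h'\rangle+\langle\varepsilon_h,D_h\varepsilon_h'\rangle\Big).$$
Replace $\varepsilon,\varepsilon'$ on the right by $\xi,\xi'$. By Lemma 4, (10) and Cauchy–Schwarz, this changes the sum by at most $C\ell^3\sqrt{H/\tau}\sqrt{1+F(V)}$.

The new summands are independent, centered and of degree at most four. By (10), their total variance is at most $C(1+F(V))$. So (8) bounds the new sum by $C\ell^2\sqrt{1+F(V)}$. With high probability, for all $V\in\mathcal V$,
$$|\hat F(V)-\hat F(V_\Theta)-F(V)|\le\tfrac12F(V)+C\ell^6(1+H/\tau).\tag{11}$$

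*Step 3: part (a).* Choose $V_1\in\mathcal V$ within $(HT)^{-1}$ of $V_\Theta$. Then $F(V_1)\le C$ by (5). Inequality (11) shows that $V_1\in\hat{\mathcal V}$, and that
$$F(V)\le C\ell^7(1+H/\tau)\qquad\text{for all }V\in\hat{\mathcal V}.\tag{12}$$
The projection of $\Theta_h$ onto $V_1$ lies within $C/(HT)\le\sigma_h/\sqrt\ell$ of $\Theta_h$. It belongs to $\mathcal C_h$ by (5) and Lemma 4.

*Step 4: part (b).* Let $M\in\mathcal C_h$, with $M\in V\in\hat{\mathcal V}$. If $\tau<H$, then (9) and (12) give $d(V,V_\Theta)^2\le C\ell^7/\tau$, and Lemma 5 applies.

If $\tau\ge H$, set $\Theta_h'=M$. For $j\ne h$, let $\Theta_j'\in V$ minimize $\|W_j(\Theta_j'-\Theta_j)\|$. Then $\Theta'\in\mathcal F$ and
$$\sum_j\|W_j(\Theta_j'-\Theta_j)\|^2\le F(V)+4\ell^4\le\ell^8.$$
Lemma 3 gives the claim. $\blacksquare$

### 3. Estimation with a Known Nominal Fleet

For Theorem 1(b) we use a different estimate.

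- If $\tau<H$, let $\hat\Theta_h$ minimize $\|W_hM-Y_h\|$ over $M\in V_\star$.
- If $\tau\ge H$, let $\hat\Theta$ minimize $\sum_j\|W_j\Theta_j'-Y_j\|^2$ over $\Theta'\in\mathcal T$.

**Proposition 2.** In a regular funded epoch, with high probability $\|\hat\Theta_h-\Theta_h\|\le C\sigma_h/\ell$ for all $h$. Assumption 3 is not needed.

*Proof.* If $\tau<H$, Lemma 2(c) gives $d(V_\star,V_\Theta)^2\le C/\tau$. The minimal residual is then at most $C+\|\varepsilon_h\|\le\ell^2$, and Lemma 5 applies.

Let $\tau\ge H$, and write $W=\operatorname{diag}(W_j)$. Then $\hat\Theta_h=G_hY$ for a linear map $G_h$ that is fixed at the start of the epoch, and $G_hW\Delta=\Delta_h$ for $\Delta\in\mathcal T$. Since $W\hat\Theta$ is an orthogonal projection of $Y$, Lemma 3 and homogeneity give $\|G_h\|_{\rm op}\le C\sigma_h/\ell^5$. Now
$$\hat\Theta_h-\Theta_h=G_h\xi+G_h(\varepsilon-\xi)+G_hW\Theta^\perp-(\Theta^\perp)_h.$$
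We bound these terms in turn.

- The covariance of $\xi$ is block diagonal and at most $CI$, and $G_h$ has rank at most $\dim\mathbb M$. So (8) gives $\|G_h\xi\|\le C\ell\|G_h\|_{\rm op}$.
- Lemma 4 gives $\|\varepsilon-\xi\|_2\le C\ell^2\sqrt{H/\tau}\le C\ell^2$.
- Since $\Theta^\star\in\mathcal T$, Lemma 2(a) gives $\|\Theta^\perp\|_2\le CT^{-1/2}\le C\sigma_h/\ell^5$. In particular, $\|W\Theta^\perp\|_2\le C$.

Adding these bounds proves the claim. $\blacksquare$

## Appendix D. Synthesizing the Regret Bounds

### 1. Proof of Theorem 2

We may assume $a,\gamma\le T$. Indeed, $a=T$ already gives $b_h=T$, and every budget is $T$-feasible.

The first epoch is regular. On the high probability event of a regular epoch, the next epoch is also regular:

- If the test fails, the gains are unchanged and no $\sigma_h$ decreases.
- If it passes, Proposition 1(a) gives $\|\hat\Theta_h-\Theta_h\|\le2\sigma_h/\sqrt\ell$, and $\sigma_h$ falls by a factor of at most $\sqrt2$.

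In both cases Lemmas 1(a) and 4 give the state condition and exclude an abort. There are at most $T$ epochs. So the success event, on which all these events hold, has probability at least $1-T^{-4}$.

*On the success event.* Once $\lambda\ge a\gamma\ell^{10}$, every epoch is funded and passes the test by Proposition 1(b). Thus $\lambda\le2a\gamma\ell^{10}$ always, and there are at most $C\ell$ epochs.

At each step, $\|u_t-K(\Theta_h)x_t\|\le C\sigma_h\ell$. One epoch therefore contributes at most $C\ell^2\lambda p_h$ to the sum of squares, and one step contributes at most $C\ell^2$. Hence
$$\sum_{t\le T}\|u_t-K(\Theta_h)x_t\|^2\le C\min(a\gamma\ell^{13}p_h,\ \ell^2T)\le C\gamma\ell^{13}b_h.$$

*Off the success event.* The abort rule and the stability of $K_h^0$ give, on every path,
$$\|x_t\|+\|u_t\|\le C\Big(\ell^4+\max_{s\le T}\big(\|w_s\|+\|g_s\|\big)\Big).$$
The right side has $L^4$ norm at most $C\ell^4$. By Cauchy–Schwarz, the failure event contributes at most $CT\ell^8\cdot T^{-2}$ to the expected sum of squares.

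Lemma 1(c) now gives the regret bound. The last sentence of the theorem follows from Theorem 1(a). $\blacksquare$

### 2. Proof of Theorem 1(b)

Run Algorithm 1 with $p=b$ and with $\lambda=\gamma\ell^{10}$ held fixed. In place of steps 3 and 4, compute the estimate of Proposition 2, set $\hat K_h=K(\hat\Theta_h)$ and double $\tau$. Every epoch is funded, and Proposition 2 preserves regularity. The preceding calculation applies with $a=1$. $\blacksquare$

### 3. Proof of Theorem 1(a)

Suppose a policy attains $b$. The function
$$a\longmapsto\max_{j,\ 0\ne\Delta\in\mathcal T}\ \frac{T\|\Delta_j\|^2}{ab_j\,\mathcal I_{ab}(\Delta)}$$
decreases continuously from $\infty$ to $0$ on $(0,\infty)$. Choose $a$ where it equals one. If $a\le1$, then $b$ is $1$-feasible. Otherwise $b$ is $a^2$-feasible, so it suffices to show $a\le C$.

*Step 1: an alternative fleet.* Take a maximizing pair $(h,\Delta)$, scaled so that $\mathcal I_{ab}(\Delta)=\eta$. The constant $\eta\le\min(1,\nu)/4$ is chosen below. Then $T\|\Delta_j\|^2\le\eta ab_j$ for every $j$, with equality at $j=h$. Consequently,
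$$T\|\Delta\|_4^4\le\eta\sum_jab_j\|\Delta_j\|^2\le\eta^2.$$
Lemma 2(b) supplies $\zeta$ with $T\|\zeta\|_2^2\le4\eta^2/\nu\le\eta$. Put $E=\Delta+\zeta$ and $\Theta'=\Theta^\star+E\in\mathcal F$. Then $\|E\|_4\le2\sqrt\eta\,T^{-1/4}$, so $\Theta'\in\mathcal U_T$. Also $\mathcal I_b(E)\le C\eta$.

*Step 2: the fleets are hard to distinguish.* Let $\mathbb P^\star$ and $\mathbb P'$ be the laws of the first $s=\lfloor T/2\rfloor$ steps of all agents under the two fleets. The chain rule and Lemma 1(c) give
$$\mathrm{KL}(\mathbb P^\star\|\mathbb P')=\frac12\sum_j\sum_{t\le s}\mathbb E^\star\big\|E_j\langle K_j^\star\rangle x_t^{(j)}+(E_j)_B\big(u_t^{(j)}-K_j^\star x_t^{(j)}\big)\big\|^2\le C\,\mathcal I_b(E)\le C\eta.$$
By Pinsker's inequality, we can fix $\eta$ so that the total variation distance is at most $1/4$.

*Step 3: the gains of agent $h$ must be close.* Drop the superscript $(h)$. Put $K'=K(\Theta_h')$ and $\delta=\|K'-K_h^\star\|_{\rm op}$, and let $v$ be a top right singular vector of $K'-K_h^\star$.

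For $t\ge2$, the variable $v^\top x_t$ is conditionally Gaussian with variance one. It lies in $[-1/20,1/20]$ with probability less than $1/25$. By Markov's inequality, with $\mathbb P^\star$-probability at least $3/4$ it lies outside this interval for at least half of the times $2\le t\le s$.

On that event, $\sum_{t\le s}\|(K'-K_h^\star)x_t\|^2\ge4cT\delta^2$ for a constant $c>0$. So at least one of
$$X^\star=\sum_{t\le s}\|u_t-K_h^\star x_t\|^2,\qquad X'=\sum_{t\le s}\|u_t-K'x_t\|^2$$
is at least $cT\delta^2$. By Step 2,
$$\mathbb P^\star(X^\star\ge cT\delta^2)+\mathbb P'(X'\ge cT\delta^2)\ge\tfrac12.$$
Lemma 1(c) bounds both $\mathbb E^\star X^\star$ and $\mathbb E'X'$ by $Cb_h$. Hence $T\delta^2\le Cb_h$.

*Step 4: conclusion.* By Lemma 1(b) and $b_h\ge1$,
$$\eta ab_h=T\|\Delta_h\|^2\le2T\|E_h\|^2+2\eta\le C\big(T\delta^2+\mathcal I_b(E)+\eta\big)\le Cb_h.$$
Thus $a\le C/\eta$, which is a constant. $\blacksquare$

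### 4. Proof of Corollary 1

Let $\Delta$ be invisible with support $S$, and let $b$ be attained. Theorem 1(a) gives
$$T\|\Delta_h\|^2\le Cb_h\sum_{j\in S}b_j\|\Delta_j\|^2\qquad(h\in S).\tag{13}$$
Multiply by $b_h$, sum over $S$, and cancel $\sum_{j\in S}b_j\|\Delta_j\|^2$. This proves (a).

For necessity in (b), apply (13) to a member of $S$ with the smallest exponent and let $T\to\infty$.

For sufficiency, put $b_j=T^{\beta_j}$. Fix $h$ and let $U=\{j:\beta_j\ge1-\beta_h\}$. By (3), every blind set containing $h$ meets $U$. Hence an invisible $\Delta$ that vanishes on $U$ also vanishes at $h$. By finite-dimensional linear algebra, there is $\gamma$ independent of $T$ with
$$\|\Delta_h\|^2\le\gamma\Big(\sum_j\|\Delta_j\langle K_j^\star\rangle\|^2+\sum_{j\in U}\|\Delta_j\|^2\Big)\qquad(\Delta\in\mathcal T).$$
Multiply by $T$, and use $b_h\ge1$ and $b_hb_j\ge T$ for $j\in U$. This gives (2). Theorem 2 with $H_0=H$ and $a=1$ completes the proof. $\blacksquare$

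### 5. Proof of Corollary 2

Let $\Lambda=\sum_jb_j\theta_j\theta_j^\top$, and let $\Delta_j=\Psi\theta_j+M_j$ define an element of $\mathcal T$. Assumption 3 gives $\alpha\|M_h\|\le\|\Delta_h\langle K_h^\star\rangle\|+C\|\Psi\theta_h\|$. Hence
$$T\|\Delta_h\|^2\le C\,\mathcal I_b(\Delta)+CT\|\Psi\theta_h\|^2.$$
By Cauchy–Schwarz and $\|\Psi\theta_j\|\le\|\Delta_j\|$,
$$\|\Psi\theta_h\|^2\le\theta_h^\top\Lambda^{-1}\theta_h\sum_jb_j\|\Psi\theta_j\|^2\le\theta_h^\top\Lambda^{-1}\theta_h\ \mathcal I_b(\Delta).$$
So (4) implies $C\gamma$-feasibility.

For the converse, we find matrices $N_j$ with $N_j\langle K_j^\star\rangle=0$ and $1\le\|N_j\|\le C$, all having the same component in $V_\star^\perp$.

- In case (i), the map $M\mapsto M\langle K_j^\star\rangle$ is a bijection from $V_\star$ onto the square matrices, and its inverse has norm at most $1/\alpha$. Fix a unit $N\in V_\star^\perp$. Take $N_j=N-M_j$, where $M_j\in V_\star$ satisfies $M_j\langle K_j^\star\rangle=N\langle K_j^\star\rangle$.
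- In case (ii), let $N_j$ have first row $[-f^\top K_j^\star\ \ f^\top]$ and all other rows zero. It does not depend on $j$.

For any vector $v$, the tuple $\Delta_j=(v^\top\theta_j)N_j$ is then an invisible element of $\mathcal T$. If $b$ is attained, Theorem 1(a) gives $T(v^\top\theta_h)^2\le Cb_h\,v^\top\Lambda v$. Taking $v=\Lambda^{-1}\theta_h$ yields (4). $\blacksquare$
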